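# Two recursions for the unbiased multilevel estimator of $g(\mathbb E_\pi X)$

Claude

*Autonomous unpublished manuscript*

The goal is to estimate $g(\mathbb E_\pi X)$ without bias when $\pi$ is accessible only through a Markov chain. Wang [6] does this by feeding the unbiased MCMC outputs of Jacob, O'Leary and Atchadé [5] into the randomized multilevel method of Blanchet and Glynn [1]. The theorem of [6] asserts that, under four assumptions, the result is unbiased with finite variance when the level is geometric with parameter $p\in(\frac12,1-2^{-(1+\alpha)})$.

We give an elementary proof based on two one-step recursions, one for the mean and one for the variance. It needs no uniform integrability argument and no Marcinkiewicz–Zygmund, Rosenthal or Chernoff inequality.

The statement needs one correction. Under the four assumptions, unbiasedness holds for every $p$, but for some values of the exponents the variance can be infinite in the upper part of the stated interval. Theorem 1 proves the assertion of [6] for every choice of exponents and $p$ for which it is true. Proposition 2 gives a counterexample for every other choice.

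## Estimator

Independent runs of the algorithm in [5] produce, under its regularity conditions, i.i.d. vectors $H_1,H_2,\ldots\in\mathbb R^d$ with mean $\mu=\mathbb E_\pi X$. The proof uses nothing else about the chains.

Throughout, $m=2^n$. Write

$$
M_n=\frac1m\sum_{i=1}^m H_i,\qquad M_n^O=\frac1m\sum_{i=1}^m H_{2i-1},\qquad M_n^E=\frac1m\sum_{i=1}^m H_{2i},
$$

so that $M_{n+1}=\frac12(M_n^O+M_n^E)$. Let $N$ be independent of the $H_i$, with $\mathbb P(N=n)=p_n=p(1-p)^n$ for $n\ge0$. The level differences and the estimator are

$$
\Delta_n=g(M_{n+1})-\tfrac12\big(g(M_n^O)+g(M_n^E)\big),\qquad \hat Z=\frac{\Delta_N}{p_N}+g(H_1).
$$

The hypotheses are those of [6], except that $\alpha_s$ may be negative, as in the later version [7].

- **Assumption 1:** The real function $g$ is measurable. Its domain contains a neighborhood of $\mu$ and all possible sample means of the $H_i$.
- **Assumption 2:** Near $\mu$, $g$ is differentiable and $\|Dg(x)-Dg(y)\|\le c\|x-y\|^\alpha$, where $\alpha>0$.
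- **Assumption 3:** $\mathbb E\|H_1\|^l<\infty$ for some $l>2+\alpha$.
- **Assumption 4:** $\mathbb E|\Delta_n|^{2s}\le C_s2^{-\alpha_sn}$ for all $n\ge0$, where $s>1$ and $2\alpha_s+(s-1)l>2s$.

Set

$$
\beta=\frac{\alpha_s+(s-1)(l-1)}{s},\qquad \gamma=\min\{\alpha,\beta-1\}.
$$

Since $l-1>l/2$, Assumption 4 gives $\beta>1$, so $\gamma>0$. When $\beta\ge1+\alpha$, we have $\gamma=\alpha$ and recover the whole interval of [6].

The closest earlier proofs are in [2], [6] and [7]. Blanchet, Glynn and Pei [2] assume linear growth of $g$ and $3(1+\alpha)$ moments. They use uniform integrability, a Chernoff bound, and a case analysis on the number of large summands.

The argument in [6] uses the Hölder and Marcinkiewicz–Zygmund inequalities, which yield $l/2$ where $\beta$ has $l-1$. It leaves three points unjustified: the limit $\mathbb Eg(M_n)\to g(\mu)$, the finiteness of $\mathbb Eg(H_1)^2$, and the use of $2+2\alpha$ moments of $H_1$. In [7], additional hypotheses supply the first two. Below, recursion (3) shows that they hold automatically, and recursion (6) removes the need for the third.

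Several ingredients are borrowed. The cancellation of the tangent to $g$ is in [2, Section 2], and the splitting with Hölder's inequality is that of [6]. Bound (5) is a known type of estimate, going back to Fuk and Nagaev [4]. Proving moment bounds by removing one summand and inducting on the exponent is classical; compare [3]. The characteristic function argument in Step 1 is the textbook converse to the central limit theorem.

### Theorem 1

*Under Assumptions 1–4, $\mathbb E\hat Z=g(\mu)$ for every $p\in(0,1)$, and $\operatorname{Var}\hat Z<\infty$ whenever $p<1-2^{-(1+\gamma)}$.*

***Proof.*** Constants $C$ do not depend on $n$. Step 1 uses the bound

$$
\mathbb E\Delta_n^2\le C\,2^{-(1+\gamma)n},\tag{1}
$$

which Step 2 proves independently. By Assumption 2 there is $\delta\in(0,1)$ with

$$
|g(x)-g(\mu)-Dg(\mu)(x-\mu)|\le c\|x-\mu\|^{1+\alpha}\qquad\text{for }\|x-\mu\|\le\delta.\tag{2}
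$$

**Step 1: Unbiasedness.** Compare $g$ of the average with the average of $g$:

$$
J_n=g(M_n)-T_n,\qquad T_n=\frac1m\sum_{i=1}^m g(H_i).
$$

Then $J_0=0$ and

$$
J_{n+1}=\tfrac12(J_n^O+J_n^E)+\Delta_n,\tag{3}
$$

where $J_n^O,J_n^E$ are the independent copies of $J_n$ formed from the odd and even samples. By induction $J_n\in L^2$, and its standard deviation satisfies $\sigma_{n+1}\le\sigma_n/\sqrt2+\|\Delta_n\|_{L^2}$. Using (1), we get

$$
\mathbb EJ_n=\sum_{k<n}\mathbb E\Delta_k,\qquad \sqrt m\,\sigma_n\le\sum_{k<n}2^{(k+1)/2}\|\Delta_k\|_{L^2}\le C.\tag{4}
$$

This forces $g(H_1)\in L^2$. Indeed, by (2), (4) and Chebyshev's inequality, the sequence

$$
U_n=\sqrt m\,\big(T_n-g(\mu)+\mathbb EJ_n\big)=\sqrt m\,\big(g(M_n)-g(\mu)\big)-\sqrt m\,(J_n-\mathbb EJ_n)
$$

is bounded in probability. So some $t>0$ satisfies $|\mathbb Ee^{itU_n}|^2\ge\frac12$ for all $n$. With $\xi=g(H_1)-g(H_2)$, independence gives

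$$
\mathbb E\cos(t\xi/\sqrt m)=|\mathbb Ee^{itU_n}|^{2/m}\ge2^{-1/m}\ge1-1/m.
$$

Fatou's lemma, applied to $m(1-\cos(t\xi/\sqrt m))$, yields $t^2\,\mathbb E\xi^2\le2$. By Fubini's theorem, $g(H_1)\in L^2$.

Now take limits in probability in $J_n=g(M_n)-T_n$, using (4) on the left and the law of large numbers on the right:

$$
\sum_{n\ge0}\mathbb E\Delta_n=g(\mu)-\mathbb Eg(H_1).
$$

By (1), $\mathbb E|\Delta_N/p_N|=\sum_n\mathbb E|\Delta_n|<\infty$, so the left side equals $\mathbb E(\Delta_N/p_N)$. Hence $\mathbb E\hat Z=g(\mu)$.

**Step 2: Proof of (1).** Put $w(x)=\min\{\|x\|,1\}$ and

$$
y_i=\frac{H_i-\mu}{m},\qquad z_j=y_1+\dots+y_j,\qquad u_q=\max_{0\le j\le m}\mathbb E\,w(z_j)^q.
$$

We claim that for every real $q>0$,

$$
u_q\le C_q\,m^{-\min\{q/2,\;l-1\}}.\tag{5}
$$

For $q\le2$ this follows from $\mathbb E\|z_j\|^2\le C/m$ and Jensen's inequality.

To pass from $q$ to $q+2$, let $f(x)=w(x)^qx$. This map is continuous, and $\|Df\|\le(q+1)w^q$ off the unit sphere. Integrating along a segment gives

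$$
\|f(x+y)-f(x)\|\le C_q\|y\|\big(w(x)^q+w(y)^q\big).
$$

The summands of $z_j$ are exchangeable, and $y_j$ is centered and independent of $z_{j-1}$. Therefore, for $1\le j\le m$,

$$
\mathbb E\,w(z_j)^{q+2}\le\mathbb E\,[z_j\cdot f(z_j)]=j\,\mathbb E\big[y_j\cdot\big(f(z_j)-f(z_{j-1})\big)\big].
$$

Since $\mathbb E\|y_j\|^2\le C/m^2$, the last two displays give

$$
u_{q+2}\le C_q\Big(\frac{u_q}{m}+m\,\mathbb E\big[\|y_1\|^2w(y_1)^q\big]\Big).\tag{6}
$$

With $r=\min\{q+2,l\}$ we have $\|y\|^2w(y)^q\le\|y\|^r$. The last term of (6) is thus $O(m^{1-r})=O(m^{-\min\{q+1,\,l-1\}})$, and (5) follows by induction.

Let $R=\max\{\|M_n^O-\mu\|,\|M_n^E-\mu\|\}$, so that $\mathbb E\min\{R,1\}^q\le2u_q$. Subtracting an affine function from $g$ does not change $\Delta_n$. Hence (2) gives $|\Delta_n|\le2cR^{1+\alpha}$ on $\{R\le\delta\}$. On $\{R>\delta\}$ we use the Hölder and Markov inequalities. Altogether, by (5) and $l-1>1+\alpha$,

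$$
\mathbb E\Delta_n^2\le8c^2u_{2+2\alpha}+\big(C_sm^{-\alpha_s}\big)^{1/s}\Big(\frac{2u_{2l-2}}{\delta^{2l-2}}\Big)^{1-1/s}\le C\big(m^{-(1+\alpha)}+m^{-\beta}\big).
$$

This is (1).

**Step 3: Finite variance.** If $(1-p)2^{1+\gamma}>1$, then

$$
\mathbb E\Big(\frac{\Delta_N}{p_N}\Big)^2=\sum_{n\ge0}\frac{\mathbb E\Delta_n^2}{p_n}\le\frac Cp\sum_{n\ge0}\big((1-p)2^{1+\gamma}\big)^{-n}<\infty.\tag{7}
$$

Step 1 showed that $g(H_1)\in L^2$, so $\hat Z\in L^2$. ∎

### Complexity and the range of the geometric parameter

For $p>\frac12$, the expected number of calls to the MCMC routine is $\sum_n2^{n+1}p_n=2p/(2p-1)$. Thus every $p\in(\frac12,1-2^{-(1+\gamma)})$ gives both finite variance and a finite expected number of calls.

As in [2, 6], one can choose $p$ to minimize this cost times the bound in (7). The two geometric series have ratios with fixed product $2^{-\gamma}$, so the minimum occurs when the ratios are equal. This gives $p^*=1-2^{-(1+\gamma/2)}$.

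The only cases of the statement in [6] outside Theorem 1 have $\beta<1+\alpha$ and $p\ge1-2^{-\beta}$. The following example, which the proof above does not use, shows that the statement fails in all of them. Its function $g$ is discontinuous away from $\mu$, as the assumptions permit.

### Proposition 2

*Let $\alpha,l,s,\alpha_s$ satisfy the numerical conditions in Assumptions 2–4, and suppose $\beta<1+\alpha$. There are a function $g:\mathbb R\to\mathbb R$ and a law for $H_1$ satisfying Assumptions 1–4 with these exponents such that $\operatorname{Var}\hat Z=\infty$ for every $p\in[1-2^{-\beta},1)$.*

***Proof.*** Let $\kappa=s/(s-1)>1$, and take

$$
\mathbb P(H_1=k)\propto(2+|k|)^{-l-1}\log^{-\kappa}(2+|k|),\qquad k\in\mathbb Z.
$$

Then $\mu=0$ and $\mathbb E|H_1|^l<\infty$. (Any law arises as an unbiased MCMC output: let the chain $X_t$ be i.i.d. with that law and couple it with $Y_{t-1}=X_t$. The output is then $X_0$.) Put

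$$
\tau_n=2^{(1-l)n}(n+1)^{-\kappa},\qquad h_n=\big(2^{-\alpha_sn}/\tau_n\big)^{1/(2s)}.
$$

The number $\beta$ is a convex combination of $\alpha_s$ and $l-1$, and $\beta<1+\alpha<l-1$. Hence $\alpha_s<l-1$, and $\lambda\le h_{n+1}/h_n\le C$ for some $\lambda>1$.

Define $g(x)=h_j$ if $|x|\ge\frac12$ and $x$ is rational with reduced denominator $2^j$, $j\ge0$. Set $g(x)=0$ otherwise. This function is Borel and vanishes near $0$, so Assumptions 1–3 hold.

*Assumption 4.* Apply (5) and (6) with $q=2l-2$:

$$
\mathbb P(R\ge\tfrac12)\le Cu_{2l}\le C\Big(m^{-l}+m^{1-2l}\,\mathbb E\big[|H_1|^{2l};|H_1|\le m\big]+m^{-1}\,\mathbb E\big[H_1^2;|H_1|>m\big]\Big).
$$

By direct summation, the two expectations are $O(m^l(n+1)^{-\kappa})$ and $O(m^{2-l}(n+1)^{-\kappa})$. So $\mathbb P(R\ge\frac12)\le C\tau_n$. We always have $|\Delta_n|\le h_{n+1}$, and $\Delta_n=0$ when $R<\frac12$. Therefore

$$
\mathbb E|\Delta_n|^{2s}\le Ch_n^{2s}\tau_n=C\,2^{-\alpha_sn}.
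$$

*Infinite variance.* We use the standard event of a single large summand. For $1\le i\le2m$, let $F_i$ be the event that

- the other $2m-1$ samples lie in $[-m,m]$ and have a nonnegative sum, and
- $H_i>m$ and $H_1+\dots+H_{2m}$ is odd.

These events are disjoint. Let $n$ be large. By symmetry, the first condition has probability at least $\frac12(1-2m\,\mathbb P(|H_1|>m))\ge\frac14$. Given the other samples, the second has probability at least $c_1\tau_n/m$ for a constant $c_1>0$, by summing over the integers of the required parity in $(m,2m]$. Thus $\mathbb P(\bigcup_iF_i)\ge c_1\tau_n/2$.

On this union, $M_{n+1}>\frac12$ has reduced denominator $2^{n+1}$, while the denominators of $M_n^O$ and $M_n^E$ divide $2^n$. Hence $\Delta_n\ge h_{n+1}-h_n\ge(\lambda-1)h_n$. For some $c_2>0$ and all large $n$, it follows that

$$
\mathbb E\Delta_n^2\ge c_2h_n^2\tau_n=c_2\,\frac{2^{-\beta n}}{n+1}.
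$$

So $\sum_n\mathbb E\Delta_n^2/p_n$ diverges when $1-p\le2^{-\beta}$. Since $g(H_1)$ is bounded, $\operatorname{Var}\hat Z=\infty$. ∎

For example, $(\alpha,l,s,\alpha_s)=(1,4,2,\frac12)$ gives $\beta=\frac74$. The interval in [6] is then $(\frac12,\frac34)$, but the assumptions guarantee finite variance exactly when $p<1-2^{-7/4}\approx0.703$.
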